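# Exponential Families that Survive Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M$ be any set of distributions on the non-negative integers, each with infinite support. We show that the thinning of $\mathcal M$ lies in some finite-dimensional exponential family for every rate in $]0,1[$ if and only if $\mathcal M$ is covered by finitely many classes of three kinds. These consist of distributions with proportional tails, with negative binomial tails of a fixed real shape, or with periodically weighted Poisson tails of a fixed period. If $\mathcal M$ is closed under exponential tilting, one rate already forces this conclusion. In particular, the information projections of a Poisson distribution under constraints on the first $m\ge2$ moments lie in no finite-dimensional exponential family after thinning. We also list all finite-dimensional exponential families, with arbitrary sufficient statistics, that every thinning maps into themselves, and we prove counterparts of the first result for the Poisson and Gaussian channels.

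## I. Introduction and preliminaries

Counts are often observed with losses, and thinning is the standard model for such losses. It also plays the role of scaling in the Law of Thin Numbers [1]. The $\alpha$-thinning of a distribution $P$ on $\mathbb N_0$ is
$$\alpha\circ P(x)=\sum_{y\ge x}P(y)\binom yx\alpha^x(1-\alpha)^{y-x}.$$
The rate $\alpha$ will always belong to $]0,1[$.

Harremoës, Johnson and Kontoyiannis [2] compared thinned distributions with information projections of a Poisson distribution. They showed that two moments are asymptotically sufficient in the Poisson approximation of the binomial distribution, and they discussed how the constraints in a minimum information principle should be chosen. We ask an exact question about the same objects. *Which models can still be described by finitely many constraints after thinning?* The thinned model may use a new reference distribution and any finite number of new constraints, all depending on $\alpha$.

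**Definition 1.** Let $L$ be a finite-dimensional space of real functions on the support of a distribution $Q$, and assume that $L$ contains the constants. The *exponential family* $\mathcal E(Q,L)$ consists of all probability distributions $Qe^f$ with $f\in L$. The *dimension* $\dim\mathcal M$ of a set of distributions is the least value of $\dim L-1$ such that $\mathcal M\subseteq\mathcal E(Q,L)$ for some $Q$. It is infinite if there is no such family.

A member of $\mathcal E(Q,L)$ under which $L$ is integrable is the information projection of $Q$ under constraints on the means of the functions in $L$ [3]. If $\dim\mathcal M=d$, then $d$ sample averages are sufficient for $\mathcal M$ at every sample size.

**Definition 2.** Let $k\in\mathbb N_0$. Each of the following *classes* consists of all distributions $P$ with infinite support that have the stated form for $x\ge k$.

1. The *tail class* $\mathcal T_{k,Q}$: $\;P(x)=c\,Q(x)$ for some $c>0$.
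2. The *negative binomial class* $\mathcal N_{k,s}$, where $s>-k$: $\;P(x)=c\,t^x\,\Gamma(x+s)/x!$ for some $c>0$ and $t\in\,]0,1]$.
3. The *periodic Poisson class* $\mathcal P_{k,q}$, where $q\in\mathbb N$: $\;P(x)=c(x)\,t^x/x!$ for some $t>0$ and some $q$-periodic function $c\ge0$.

Our main result assumes no parametrization, no regularity and no moments.

**Theorem 3.** *For a set $\mathcal M$ of distributions on $\mathbb N_0$ with infinite support, the following are equivalent.*

1. *$\dim(\alpha\circ\mathcal M)$ is finite for every $\alpha$.*
2. *$\dim(\alpha\circ\mathcal M)$ is bounded on a set of rates with an accumulation point in $]0,1[$.*
3. *$\mathcal M$ is contained in a finite union of classes.*

Condition 2 holds as soon as the dimension is finite for uncountably many rates. Finite supports are left out because they are trivial here: the thinnings of all distributions with largest value $N$ lie in one exponential family of dimension $N$.

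**Corollary 4.** *Let $\mathcal E$ be the exponential family based on $\mathrm{Po}(\lambda)$ with statistics $T_1,\dots,T_d$, and assume that its natural parameter set has interior points. Then $\dim(\alpha\circ\mathcal E)$ is finite for every $\alpha$ if and only if each $T_i$ is, from some point on, the sum of a linear function and a periodic function. Otherwise the dimension is infinite for all but countably many $\alpha$, and for all $\alpha$ if one of the statistics is $x$.*

*Proof.* If the $T_i$ have this form, then $\mathcal E$ lies in some $\mathcal P_{k,q}$. Conversely, suppose that the dimension is finite for uncountably many $\alpha$. By Theorem 3, finitely many classes cover $\mathcal E$, so the parameters belonging to one of them affinely span $\mathbb R^d$. A class that contains positive distributions $P_1,\dots,P_n$ also contains every distribution proportional to $\prod P_i^{\tau_i}$ with $\sum\tau_i=1$. Hence this class contains $\mathcal E$. Since it contains $\mathrm{Po}(\lambda)$, it lies in some $\mathcal P_{k,q}$, which gives the form of the $T_i$. If $x$ is among the statistics, Theorem 10 below supplies the covering from a single rate. ∎

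Thus the mean, the parity and the probability of zero are constraints that survive thinning, while the mean together with the variance is not.

Earlier work concerns families that thinning maps *into themselves*. Wiuf and Stumpf [4] characterized such families through generating functions and moments, and studied power series examples. Among power series families with one parameter, only the binomial, Poisson and negative binomial families qualify; see Bastian and Rempala [5]. Jørgensen and Kokonendji [6] obtained the same list among factorial tilting families. Puig and Valero [7] showed that closure under both thinning and convolution leads, under mild conditions, to Hermite distributions of higher order.

Much is also known about the examples in Definition 2. The classes $\mathcal N_{k,s}$ and $\mathcal P_{k,1}$ come from the extended Panjer recursion [8], and the stability of their zero-modified members under thinning is standard in actuarial science [9]. Poisson laws weighted by parity occur as photon statistics of the damped superposition states of quantum optics [10]. Our contribution is that nothing else occurs. We know of no earlier result that covers arbitrary statistics in every dimension, or that allows the thinned model to lie in a different and larger family. The continuous prototype is the description of exponential scale families by Dynkin [11] and Ferguson [12].

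It is stated in [2] that thinning takes every natural exponential family to a natural exponential family. Corollary 11 corrects this statement, on which the lower bounds of [2] do not depend.

Section II turns the problem into one about ranks of matrices, and Section III proves Theorem 3. Section IV treats unknown rates and the case where one rate suffices. Section V lists the exponential families that are conserved by thinning, and Section VI deals with continuous distributions. The proof of an auxiliary lemma is placed in the appendix.

## II. Generating function calculations

Let $G_P(z)=\sum_xP(x)z^x$. Then $G_{\alpha\circ P}(z)=G_P(1-\alpha+\alpha z)$, so
$$\alpha\circ P(x)=\frac{\alpha^x}{x!}\,G_P^{(x)}(1-\alpha).\tag{1}$$
If $P$ has infinite support, then $\alpha\circ P$ is positive everywhere, and the functions
$$w_{x,P}=G_P^{(x+1)}\big/G_P^{(x)}$$
are positive and analytic on $]0,1[$. Logarithmic differentiation gives
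$$w_{x+1,P}=w_{x,P}+\frac{w_{x,P}'}{w_{x,P}}.\tag{2}$$

**Lemma 5.** *A distribution $P$ with infinite support belongs to $\mathcal T_{k,Q}$, $\mathcal N_{k,s}$ or $\mathcal P_{k,q}$ if and only if, respectively,*
$$G_P^{(k)}=c\,G_Q^{(k)},\qquad G_P^{(k)}(z)=c\,(1-tz)^{-(k+s)},\qquad G_P^{(k+q)}=t^q\,G_P^{(k)}\tag{3}$$
*for some positive constants. Thinning maps $\mathcal T_{k,Q}$ into $\mathcal T_{k,\alpha\circ Q}$. Each of the other classes contains $P$ if and only if it contains $\alpha\circ P$. The three thinned classes have dimensions at most $k$, $k+1$ and $k+q$.*

*Proof.* Comparison of Taylor coefficients gives (3). The next two assertions follow by substituting $1-\alpha+\alpha z$ for $z$. This replaces $t$ by $\alpha t/(1-t+\alpha t)$ in the second equation and by $\alpha t$ in the third. For the dimensions, let $L$ consist of the functions whose restriction to $x\ge k$ is constant, affine, or linear plus $q$-periodic, respectively. ∎

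Let $\Lambda(z)$ and $W(z)$ be the matrices with entries $\ln G_P^{(x)}(z)$ and $w_{x,P}(z)$. Their rows are indexed by $x\in\mathbb N_0$ and their columns by $P\in\mathcal M$. Logarithms of matrices are taken entry by entry.

**Lemma 6.** *Under condition 2 of Theorem 3, both $W(z)$ and $\ln W(z)$ have finite rank for every $z\in\,]0,1[$.*

*Proof.* If $\dim(\alpha\circ\mathcal M)\le d$, then (1) shows that $\Lambda(1-\alpha)$ has rank at most $d+2$. The minors of $\Lambda$ are analytic, so this bound holds on the whole interval. The matrix $W=\Lambda'$ is an entrywise limit of difference quotients, and therefore has rank at most $2(d+2)$. The rows of $\ln W$ are differences of rows of $\Lambda$. ∎

We shall also use that a finite-dimensional space $U$ of sequences is defined by linear equations, each involving finitely many coordinates. Hence $U$ is closed under pointwise limits. Moreover, if a sequence depends analytically on a parameter in an open interval, and belongs to $U$ on a set with an accumulation point in that interval, then it belongs to $U$ throughout.

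## III. Models of finite dimension

The proof of Theorem 3 has two steps. The first is an auxiliary consequence of Ax's theorem and o-minimality, proved in the appendix.

**Lemma 7.** *Let $W$ be a possibly infinite matrix with positive entries such that $W$ and $\ln W$ have finite rank. Then the columns can be divided into finitely many groups so that, within each group, there are only finitely many rows up to scalar multiples.*

The second step solves the recursion (2) under this restriction. Let $F$ be the field of quotients of real analytic functions on $]0,1[$. Regard the row $w_x=(w_{x,P})_{P\in\mathcal M}$ as a vector over $F$, with operations performed entry by entry.

**Lemma 8.** *Assume that the rows $w_x$ lie on finitely many lines through the origin of $F^{\mathcal M}$. Then $\mathcal M$ is contained in a finite union of tail classes, in one class $\mathcal P_{k,q}$, or in one class $\mathcal N_{k,s}$.*

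*Proof.* The function $w_{k,P}$ determines $G_P^{(k)}$ up to a constant factor. So if some row has only finitely many distinct entries, then finitely many tail classes cover $\mathcal M$. If $w_{k+q}=w_k$ for some $k$ and $q\ge1$, then $\mathcal M\subseteq\mathcal P_{k,q}$ by (3). From now on we assume that the rows are distinct and that each has infinitely many distinct entries.

**Consecutive rows are affinely related.** There are finitely many pairs of lines. Hence for every sufficiently large $x$ there is a $y\ne x$ such that $w_y=cw_x$ and $w_{y+1}=\tilde cw_{x+1}$ with $c,\tilde c\in F\setminus\{0,1\}$. Subtracting (2) at $x$ from (2) at $y$ gives
$$(\tilde c-1)\,w_{x+1}=(c-1)\,w_x+c'/c.$$
Thus $w_{x+1}$ is an affine function of $w_x$ with coefficients in $F$. The slope is not zero, because the entries of $w_{x+1}$ are not all equal.

Fix a sufficiently large $k$ and put $w=w_k$. By (2) and induction there are unique elements $A,B,a_j,b_j$ of $F$, with $a_j\neq0$, such that
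$$w'=Aw^2+Bw,\qquad w_{k+j}=a_j(w-b_j)\quad(j\ge0).$$
Here $a_0=1$ and $b_0=0$. Rows on the same line have the same $b_j$, so the sequence $(b_j)$ takes finitely many values.

**The coefficients.** Equation (2) now reads
$$w_{k+j+1}-w_{k+j}=\frac{a_j'}{a_j}+A(w+b_j)+B+\frac{Ab_j^2+Bb_j-b_j'}{w-b_j}.$$
The left side is affine in $w$, and $w$ has infinitely many distinct entries, so the last numerator vanishes. Comparing coefficients we get
$$a_{j+1}=a_j+A,\qquad a_{j+1}b_{j+1}=(a_j-A)\,b_j-\frac{a_j'}{a_j}-B.$$
Hence $a_j=1+jA$, and we use this formula for $j=-1$ too. Multiplication of the second equation by $a_j$ gives
$$a_{j+1}a_jb_{j+1}-a_ja_{j-1}b_j=-B-j(A'+AB).$$
Summation leads to
$$(1+jA)\bigl(1+(j-1)A\bigr)\,b_j=-jB-\binom j2(A'+AB).\tag{4}$$

**Conclusion.** Some value $b$ is taken by $b_j$ infinitely often. With $b$ in place of $b_j$, equation (4) is polynomial in $j$ and has infinitely many solutions, so it holds for all $j$. Since $a_ja_{j-1}\ne0$ for $j\ge1$, we get $b_j=b$ for all $j\ge1$. Thus all rows after $w_k$ lie on one line.

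Repeat the calculation with $k+1$ in place of $k$. Now all $b_j$ vanish, and (4) with $j=1,2$ gives $B=0$ and $A'=0$. So $A$ is a real constant. The rows $w_{k+j}=(1+jA)w$ are positive and distinct, whence $A>0$. The equation $w'=Aw^2$ has the solutions
$$w_{k,P}(z)=\frac1{A(\rho_P-z)},$$
and positivity gives $\rho_P\ge1$. Therefore $G_P^{(k)}(z)$ is proportional to $(1-z/\rho_P)^{-1/A}$, and $\mathcal M\subseteq\mathcal N_{k,s}$ with $s=1/A-k$. ∎

*Proof of Theorem 3.* A finite union of finite-dimensional sets of positive distributions has finite dimension, so 3 implies 1 by Lemma 5. Under 1, some value of the dimension occurs for uncountably many rates, which gives 2.

Assume 2, and suppose first that $\mathcal M$ is countable. Then $W(z)$ has countably many $2\times2$ minors, all analytic. Choose $z_0\in\,]0,1[$ such that every minor that vanishes at $z_0$ vanishes identically. By Lemma 6 we may apply Lemma 7 to $W(z_0)$. Within each group of columns, rows that are proportional at $z_0$ are proportional over $F$. Lemma 8 then applies to each group and gives 3.

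For general $\mathcal M$, let $\Pi_n$ be the partition of the distributions with infinite support into $\mathcal P_{n,n!}$, the classes $\mathcal N_{n,s}$, and those classes $\mathcal T_{n,Q}$ that meet none of these. Every class lies in a single member of $\Pi_n$ for all large $n$. Hence a set violates 3 if and only if it meets infinitely many members of every $\Pi_n$. If $\mathcal M$ did so, then so would a countable subset of $\mathcal M$. This subset satisfies 2, a contradiction. ∎

**Remark 9.** No finite set of rational rates can be used in condition 2. For an integer $N\ge2$ put $\mu=\pi N$, and consider generating functions proportional to
$$e^{2\mu z}+\tfrac12\cos\mu z+\theta\sin2\mu z,\qquad|\theta|<1.$$
The derivative of order $x$ at $z=j/N$ is
$$(2\mu)^x\Bigl(e^{2\pi j}+(-1)^j\,2^{-x-1}\cos\frac{\pi x}2+\theta\sin\frac{\pi x}2\Bigr).$$
The case $j=0$ shows that we obtain positive distributions $P_\theta$, no two of which have proportional tails. The sequence $x!P_\theta(x)/(2\mu)^x$ is bounded away from $0$ and $\infty$, and along even $x$ it converges without becoming constant. So $P_\theta$ lies in no $\mathcal N_{k,s}$ or $\mathcal P_{k,q}$, and condition 3 fails. Nevertheless, for $\alpha=1-j/N$ the ratio $(\alpha\circ P_\theta)/(\alpha\circ P_0)$ depends only on $x$ modulo 4, so the thinned model has finite dimension.

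## IV. Unknown rates and mean value constraints

If the rate is unknown, all thinnings must fit into the same exponential family. This requirement removes the tail classes. It also arises from a single known rate when the mean is among the constraints. Call $\mathcal M$ *closed under tilting* if, together with $P$, it contains $P_\tau(x)=\tau^xP(x)/G_P(\tau)$ for all $\tau\in\,]0,1[$.

**Theorem 10.** *For a set $\mathcal M$ of distributions with infinite support, the following are equivalent.*

1. *One exponential family contains $\alpha\circ\mathcal M$ for all $\alpha$ in a set with an accumulation point in $]0,1[$.*
2. *$\mathcal M$ is contained in a finite union of classes $\mathcal N_{k,s}$ and $\mathcal P_{k,q}$.*

*If $\mathcal M$ is closed under tilting, they are also equivalent to:*

3. *$\dim(\alpha\circ\mathcal M)$ is finite for one $\alpha$.*

*Proof.* By Lemma 5, condition 2 implies the other two. Under either 1 or 3, there is a finite-dimensional space $U$ that contains the columns of $\Lambda(z)$ for all $z$ in a set with an accumulation point in $]0,1[$. In case 1 this follows from (1), and in case 3 it follows from
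$$\alpha\circ P_\tau(x)=\frac{(\alpha\tau)^x}{x!\,G_P(\tau)}\,G_P^{(x)}\bigl((1-\alpha)\tau\bigr).\tag{5}$$
By analyticity $U$ contains these columns for all $z\in\,]0,1[$. Therefore $\mathcal M'=\bigcup_{0<\beta<1}\beta\circ\mathcal M$ has finite dimension. It contains its own thinnings, so Theorem 3 covers it by finitely many classes.

Given $P\in\mathcal M$, one of these classes contains $\beta\circ P$ for uncountably many $\beta$. If it is $\mathcal N_{k,s}$ or $\mathcal P_{k,q}$, then it contains $P$. If it is $\mathcal T_{k,Q}$, then for these $\beta$
$$\beta\,w_{k,P}(1-\beta+\beta z)=w_{k,Q}(z).$$
Put $z=1/2$ and $\sigma=w_{k,Q}(1/2)/2$. We find that $(1-u)w_{k,P}(u)=\sigma$ for uncountably many $u$, and hence for all $u\in\,]0,1[$. Thus $P\in\mathcal N_{k,\sigma-k}$, and this class depends only on $k$ and $Q$. ∎

**Corollary 11.** *Let $\mathcal E$ be a natural exponential family on $\mathbb N_0$ with infinite support, and fix $\alpha$. Then $\alpha\circ\mathcal E$ has finite dimension if and only if $\mathcal E$ lies in some $\mathcal N_{k,s}$ or $\mathcal P_{k,q}$. It lies in a natural exponential family if and only if $\mathcal E$ is the Poisson family or a negative binomial family.*

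*Proof.* Such a class contains $\mathcal E$ as soon as it contains one member of $\mathcal E$, so the first claim follows from Theorem 10. In a natural exponential family the ratio $R(0)R(2)/R(1)^2$ is the same for all members $R$. If $\alpha\circ\mathcal E$ lies in one, then (5) gives $w_{1,P}=(1+A)w_{0,P}$ with $A$ constant. By (2), $w_{0,P}'=Aw_{0,P}^2$ and $w_{j,P}=(1+jA)w_{0,P}$, so $A\ge0$. Integration gives a Poisson distribution if $A=0$ and a negative binomial distribution if $A>0$. The converse is contained in Lemma 5. ∎

**Remark 12.** For a positive distribution put
$$r_P(x)=\frac{(x+1)P(x+1)}{P(x)}.$$
The first criterion in Corollary 11 says that $r_P$ is eventually affine or eventually periodic. Consider the generalized Poisson distribution $P(x)=\theta(\theta+\gamma x)^{x-1}e^{-\theta-\gamma x}/x!$, where $\theta>0$ and $0<\gamma<1$. With $a=\theta/\gamma$ we have
$$r_P(x)=\gamma e^{-\gamma}(x+a)\,\phi\Bigl(\frac1{x+a}\Bigr),\qquad\phi(\varepsilon)=(1+\varepsilon)^{1/\varepsilon-a}.$$
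This is unbounded. If it were eventually affine, then $\phi$, which is analytic on $]-1,\infty[$, would be affine. But $\phi$ is positive and tends to zero at infinity. Hence every thinning of the natural exponential family based on $P$ has infinite dimension.

## V. Conserved exponential families

We now require that thinning preserves both the reference distribution's family and the constraints. Finite supports are included. The proof does not use Lemma 7. Its passage from an exponential family to an algebra of functions resembles Nagaoka's treatment [13] of models that are both exponential and mixture families.

**Theorem 13.** *An exponential family $\mathcal E$ on $\mathbb N_0$ satisfies $\alpha\circ\mathcal E\subseteq\mathcal E$ for every $\alpha$ if and only if it is one of the following.*

1. *For fixed $0\le k\le N$, all distributions with support $\{0,\dots,N\}$ that have the form $P(x)=c\binom Nxt^x$ for $x\ge k$.*
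2. *All positive members of a class $\mathcal P_{k,q}$.*
3. *All positive members of a class $\mathcal N_{k,s}$.*
4. *All positive members with $t=1$ of a class $\mathcal N_{k,s}$, where $-k<s<0$.*

*If some $P\in\mathcal E$ has $G_P(z)<\infty$ for some $z>1$, it is enough to assume the inclusion for one $\alpha$.*

*Proof.* Types 2–4 are conserved by Lemma 5 and its proof. Type 1 is described by $G_P^{(k)}(z)=c(1+tz)^{N-k}$ and is conserved for the same reason.

Conversely, let $\mathcal E=\mathcal E(Q,L)$ be conserved by at least one thinning. Then its support $S$ is $\mathbb N_0$ or $\{0,\dots,N\}$. Choose $L$ minimal. The convex set of $f\in L$ with $\sum Qe^f<\infty$ then has interior points. We call the corresponding members of $\mathcal E$ interior, and we take $Q$ to be one of them.

**The infinitesimal condition.** For interior $P$ and $x\in S$ put
$$h_\beta(x)=\ln\frac{\beta\circ P(x)}{P(x)}=x\ln\beta+\ln\frac{G_P^{(x)}(1-\beta)}{G_P^{(x)}(0)}.$$
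We claim that $h_\beta\in L$ for all $\beta\in\,]0,1]$. This is clear if all thinnings conserve $\mathcal E$.

Suppose instead that one rate $\alpha$ does, and that $P_0\in\mathcal E$ has an exponential moment. An interior $P$ is proportional to $P_0^\tau P_1^{1-\tau}$ for some $P_1\in\mathcal E$ and $0<\tau<1$. By Hölder's inequality $G_P$ is then analytic at 1. We have $h_\beta\in L$ for $\beta=\alpha,\alpha^2,\dots$. Dividing by $\ln\beta$ and passing to the limit shows that the function $x$ belongs to $L$. The function $h_\beta-x\ln\beta$ is analytic in $\beta$ on a neighborhood of $[0,1]$ and belongs to $L$ for $\beta=\alpha^j$. The claim follows.

Differentiation at $\beta=1$ now gives
$$r_P-x\in L.\tag{6}$$

**An algebra.** Write $r=r_Q$ and $\Delta f(x)=f(x+1)-f(x)$. Differences are defined on $S'=\{x:x+1\in S\}$. The function $r$ is positive on $S'$ and zero on $S\setminus S'$. By (6), $re^{\Delta f}-x\in L$ for all small $f\in L$. Taking mixed derivatives at $f=0$ we obtain
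$$r\,\Delta f_1\cdots\Delta f_j\in L\qquad(j\ge1,\ f_1,\dots,f_j\in L).$$
Let $\mathcal A$ be the span of the products $\Delta f_1\cdots\Delta f_j$. It is a finite-dimensional algebra of real functions on $S'$, possibly without the constants. It is therefore spanned by the indicators of disjoint non-empty sets $B_1,\dots,B_m$. Let $B_0$ be the rest of $S'$.

We have $r\mathcal A\subseteq L\subseteq\{f:\Delta f\in\mathcal A\}$, and the outer spaces have dimensions $m$ and $m+1$. If $L=r\mathcal A$, then $1\in r\mathcal A$, so $S$ is infinite and $r$ takes finitely many values. All functions in $L$ are then bounded, contrary to (6). Hence
$$L=\{f:\Delta f\in\mathcal A\}.\tag{7}$$

**The order of the sets $B_i$.** The algebra $\mathcal A$ contains $\Delta r-1$, and it contains $\Delta(r1_{B_i})$ for $i\ge1$. Consequently $\Delta(r1_{B_i})$ is constant on $B_j$ for all $i,j\ge0$. Suppose that $x\in B_j$ and $x+1\in B_i$ with $i\ne j$. Then $\Delta(r1_{B_i})(x)=r(x+1)>0$ and $\Delta(r1_{B_j})(x)=-r(x)$. It follows that
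$$j\ne0,\qquad B_j+1\subseteq B_i,\qquad r\text{ is constant on }B_j.\tag{8}$$
In particular $B_0$ is a final segment of $S'$. On it $\Delta r=1$, so $B_0$ is empty when $S$ is finite.

If no $B_j$ has two points, then $S$ is finite and $L$ contains all functions on $S$. This is type 1 with $k=N$. Otherwise let $k+q$ be the first point that shares its set $B_j$ with an earlier point $k$.

*Case $q\ge2$.* By (8), the sets containing $k,\dots,k+q-1$ repeat cyclically forever, $B_0$ is empty, and $r$ is $q$-periodic from $k$ on. The points below $k$ form singletons. By (7), $\mathcal E$ is of type 2.

*Case $q=1$.* By (8), $B_j$ consists of all points of $S'$ from $k$ on. Since $\Delta r$ is constant on $B_j$, we have $r(x)=ax+b$ for $x\in S$, $x\ge k$. If $j\ne0$, then (7) says that $L$ consists of the functions that are affine from $k$ on. We get type 1, 2 or 3 according as $a<0$, $a=0$ or $a>0$. If $j=0$, then $a=1$ and $L$ consists of the functions that are constant from $k$ on. The tail of $Q$ is then proportional to $\Gamma(x+b)/x!$, which is summable only for $b<0$. This is type 4. ∎

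**Remark 14.** The moment assumption in the last sentence of Theorem 13 cannot be dropped. Fix $\alpha$, and let $Q$ be a positive distribution proportional to $\sum_{j\in\mathbb Z}\alpha^{-j/2}\,\mathrm{Po}(\alpha^j,x)$ for $x\ge1$. Then
$$G_Q'(z)=c\sum_{j\in\mathbb Z}\alpha^{j/2}e^{-\alpha^j(1-z)},\qquad G_{\alpha\circ Q}'=\alpha^{1/2}G_Q'.$$
So the positive members of $\mathcal T_{1,Q}$ form an exponential family conserved by this $\alpha$. For $k\ge1$, $G_Q^{(k)}$ is the Laplace transform, in the variable $1-z$, of a discrete measure with infinitely many atoms. By (3), $Q$ lies in no $\mathcal N_{k,s}$ or $\mathcal P_{k,q}$. The same example shows that an accumulation point at $0$ is not enough in Theorem 10.

## VI. Discrete and continuous distributions

Thinning is connected with continuous variables in two ways. First, thinning a Poisson mixture scales the mixing variable. Scaling alone preserves the dimension of every model, but observation through a Poisson channel is far more restrictive.

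**Corollary 15.** *Let $\mathcal M$ be a set of distributions on $]0,\infty[$. The mixtures $\int\mathrm{Po}(\alpha\lambda)\,\mathrm d\mu(\lambda)$, $\mu\in\mathcal M$, form a set of finite dimension for every $\alpha$ if and only if, apart from finitely many members, $\mathcal M$ consists of point masses and of Gamma distributions with finitely many shape parameters.*

*Proof.* Apply Theorem 3 to the mixtures $P=\int\mathrm{Po}(\lambda)\,\mathrm d\mu(\lambda)$, for which $G_P^{(k)}(z)=\int\lambda^ke^{-\lambda(1-z)}\,\mathrm d\mu(\lambda)$. We use (3) and the uniqueness of Laplace transforms. A tail class contains at most one such mixture. Membership of $\mathcal P_{k,q}$ means that $\lambda^q=t^q$ almost surely. Membership of $\mathcal N_{k,s}$ means that $\mu$ has density proportional to $\lambda^{s-1}e^{-(1/t-1)\lambda}$. ∎

Second, on the scale of the Central Limit Theorem, thinning rescales a variable and adds Gaussian noise. The corresponding result needs a different proof. For positive continuous densities, finite dimension means that their logarithms span a finite-dimensional space.

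**Theorem 16.** *Let $\mathcal M$ be a set of distributions on $\mathbb R$, and let $\Phi(0,v)$ be the centered Gaussian distribution with variance $v$. Then $\mathcal M*\Phi(0,v)$ has finite dimension for uncountably many $v>0$ if and only if all but finitely many members of $\mathcal M$ are Gaussian distributions or point masses. In that case the dimension is finite for all $v>0$.*

*Proof.* Sufficiency is clear. If necessity fails, we may assume that $\mathcal M$ is countably infinite and contains no Gaussian distribution or point mass.

The density $p_\mu(y,v)$ of $\mu*\Phi(0,v)$ extends holomorphically to $y\in\mathbb C$, $\operatorname{Re}v>0$, and solves $2p_v=p_{yy}$. Its integral over real $y$ is 1. For real $v$ it is an entire function of $y$ of order at most 2, positive on $\mathbb R$. It has a complex zero, since otherwise Hadamard's factorization theorem would make it a Gaussian density.

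We recall why multiple zeros occur for only countably many $v$. Otherwise the analytic set $\{p=p_y=0\}$ contains a holomorphic curve. The zeros of $p(\cdot,v)$ are isolated, so part of this curve is a graph $y=\zeta(v)$. Near it, $p=(y-\zeta(v))^mh$ with $m\ge2$ and $h(\zeta(v),v)\not\equiv0$. Then $p_v$ is divisible by $(y-\zeta(v))^{m-1}$ and $p_{yy}$ is not, a contradiction.

Hence there are uncountably many $v$ for which the dimension is finite and all zeros of all $p_\mu(\cdot,v)$ are simple. For such $v$ the meromorphic functions $\partial_yp_\mu/p_\mu$ span a finite-dimensional space. Taking residues, we see that the indicators of the zero sets do so too. A finite-dimensional space contains only finitely many indicator functions, so two members $\mu\ne\nu$ have the same zeros. Since $\mathcal M$ is countable, one pair serves for uncountably many of these $v$.

By Hadamard's theorem, $g=\ln(p_\nu/p_\mu)$ is a real polynomial in $y$ of degree at most 2 for these $v$. By analyticity this holds for all $v>0$. The two heat equations give
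$$(2g_v-g_{yy}-g_y^2)\,p_\mu=2g_y\,\partial_yp_\mu$$
for real $y$, and hence for complex $y$. Fix one of the chosen $v$ and evaluate at a zero of $p_\mu$. The zero is simple and not real, so the real affine function $g_y$ vanishes identically. Thus $p_\mu(\cdot,v)=p_\nu(\cdot,v)$ and $\mu=\nu$, a contradiction. ∎

## VII. Appendix

We use two published results.

**Cell decomposition** (Wilkie [14]; van den Dries and Miller [15]). Every set definable in the real field with exponentiation is a finite union of analytic cells. Each cell is definable, and is either a point or an analytic manifold analytically diffeomorphic to a connected open subset of some $\mathbb R^e$. A definable subset of a cell with empty relative interior has smaller dimension than the cell.

**Ax's theorem** [16]. Let $g_1,\dots,g_n$, $n\ge1$, be real analytic functions on a connected open subset of $\mathbb R^e$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

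Améndola and Rodriguez [17] have used Ax's theorem for another finiteness question in statistics, concerning modes of Gaussian mixtures.

*Proof of Lemma 7.* By the rank assumptions we can attach a point $(\xi,\eta)\in\mathbb R^a\times\mathbb R^b$ to each column, and a point $(v,u)$ of the same space to each row, so that the corresponding entry of $W$ is
$$\xi\cdot v=\exp(\eta\cdot u).\tag{9}$$
For $X\subseteq\mathbb R^{a+b}$, let $X^*$ be the set of points that satisfy this symmetric relation with every point of $X$.

We first show that $X^*\cap C$ is a finite union of analytic cells for every analytic cell $C$. We use induction on $\dim C$. If $C\subseteq X^*$, there is nothing to prove. Otherwise one of the equations defining $X^*$ fails somewhere on $C$. Its solution set in $C$ is definable, and has empty interior by the identity theorem. It is therefore a finite, possibly empty, union of cells of smaller dimension, to which the induction hypothesis applies. Taking $C=\mathbb R^{a+b}$ shows that $X^*$ is a finite union of analytic cells.

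Let $R$ be the set of row points. The column points lie in $R^*$, and we group them according to the cells of $R^*$. Let $C$ be one of these cells. The row points lie in $C^*$, which is again a finite union of cells. Let $C'$ be one of those. It remains to show that the matrix (9) has rank one on $C'\times C$.

Fix $(\xi_0,\eta_0)\in C$. For $(v,u)\in C'$ define $g_u=(\eta-\eta_0)\cdot u$ as a function on $C$. By (9), both $g_u$ and $e^{g_u}$ are restrictions of affine functions of $(\xi,\eta)$. All these functions therefore lie in a field of transcendence degree at most $a+b$. The $g_u$ vanish at a common point, so Ax's theorem shows that they span a finite-dimensional space over $\mathbb Q$. In particular there are only countably many of them.

For each fixed point of $C$, the value of $g_u$ is thus a continuous function on the connected set $C'$ with countable range, and so it is constant. Hence $g_u=g$ does not depend on $u$. The entry (9) equals $e^{\eta_0\cdot u}\,e^{g(\xi,\eta)}$, which is a row factor times a column factor. ∎
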